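# Global finite termination of a safeguarded dual Newton method for convex best C¹ interpolation and smoothing

Claude

*Autonomous unpublished manuscript*

**Summary.** Given $n+1$ data points, the convex interpolating cubic $C^1$ spline of least mean square second derivative can be computed from an unconstrained dual program. Qi and Qi proved that the Newton method for this program terminates finitely when started close to a solution that satisfies a nondegeneracy condition. We remove both hypotheses by adding a path search. Some safeguard is necessary, since the undamped iteration can cycle. In exact arithmetic, for all data and from every starting point, the safeguarded method finds a solution, or certifies that none exists, within $8n-10$ iterations of cost $O(n)$ each. Order $n$ iterations are needed in the worst case, both by this method and by the Newton method with any step lengths in $[0,1]$. A related direct method takes $O(n\log n)$ operations in total. For convex smoothing we show that the nondegeneracy condition is unnecessary, and that with exact line search the number of Newton steps is bounded in terms of the grid and the weights alone.

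*Mathematics Subject Classification (2020):* 41A29, 65D07, 49M15, 90C20

## 1 Introduction

Let data $(x_i,y_i)$, $i=0,\dots,n$, be given with $x_0<\dots<x_n$ and $n\ge2$. Put
$$h_i=x_i-x_{i-1},\qquad \tau_i=(y_i-y_{i-1})/h_i,\qquad N=n-1.$$
An interpolating cubic $C^1$ spline $s$ on this grid is determined by its slopes $m_i=s'(x_i)$. Minimizing $\int (s'')^2$ over the convex splines of this kind is the quadratic program
$$
\begin{aligned}
\min\ \ &\sum_{i=1}^n\frac{(m_i-m_{i-1})^2+3(m_{i-1}+m_i-2\tau_i)^2}{h_i}\\
\text{s.t.}\ \ &2m_{i-1}+m_i\le3\tau_i\le m_{i-1}+2m_i,\qquad i=1,\dots,n .
\end{aligned}\tag{1}
$$
Its dual, due to Schmidt and his collaborators [2,7], is the minimization over $\mathbb R^N$ of
$$L(p)=\sum_{i=1}^n h_i\,q(p_i,p_{i-1})+\sum_{i=1}^N d_ip_i .$$
Here $p_0=p_n=0$, $d_i=12(\tau_{i+1}-\tau_i)$, and $q$ is the convex $C^1$ function
$$
q(a,b)=\begin{cases}a^2+ab+b^2,& a\le0,\ b\le0,\\ (a/2+b)^2,& a\ge0,\ a+2b\le0,\\ (a+b/2)^2,& b\ge0,\ 2a+b\le0,\\ 0,& a+2b\ge0,\ 2a+b\ge0.\end{cases}
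$$
The minimizers of $L$ are the solutions of the piecewise linear system
$$F(p)+d=0,\qquad F_i(p)=h_i\partial_1q(p_i,p_{i-1})+h_{i+1}\partial_2q(p_{i+1},p_i).\tag{2}$$
We use two facts from this duality theory; see [2,7] and [13, Section 1]. First, $L$ is bounded below if (1) is feasible. Second, every solution of (2) yields the solution of (1) through
$$m_{i-1}=\tau_i+\tfrac{h_i}{12}\partial_2q(p_i,p_{i-1}),\qquad m_i=\tau_i-\tfrac{h_i}{12}\partial_1q(p_i,p_{i-1}).$$

The Newton method for (2) is
$$p^{k+1}=p^k-V_k^{-1}(F(p^k)+d),\qquad V_k\in\partial_BF(p^k),\tag{3}$$
where $\partial_BF(p)$ is the set of limiting Jacobians of $F$ at $p$. Qi and Qi [13, Theorem 3.3] proved that (3) terminates finitely if $p^0$ is close enough to a solution $p^*$ with
$$\min\{2p_i^*+p_{i-1}^*,\ p_i^*+2p_{i-1}^*\}<0,\qquad i=1,\dots,n.\tag{4}$$
Under (4) every element of $\partial_BF(p^*)$ is positive definite [13, Lemma 3.2]. Without it the Newton matrices can be singular, and Qi and Qi asked whether finite termination extends beyond (4). Qi and Yang [14] later characterized positive definiteness of these matrices and gave sufficient conditions for $L$ to be coercive.

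Several general theories bear on the question. Newton methods with line search or regularization terminate finitely on wide classes of convex piecewise quadratic problems [10,18]; see [8,11] for recent work on degenerate problems. To our knowledge these results give no iteration bound for (2) that is polynomial in $n$. Radons and Rump [15] have a linear bound for absolute value equations, under conditions that exclude singular Newton matrices. Outside the Newton framework, the theorem of Cui, Li and Miao [5] on separable quadratic programs applies to (1) once auxiliary variables are introduced. It gives a strongly polynomial algorithm that calls general linear and quadratic programming solvers. The $O(n^2)$ algorithm of [6] covers tridiagonal objectives with box constraints, whereas the constraints of (1) couple neighbouring variables.

Our aim is a termination theorem with no hypothesis on the data or the starting point, and with an explicit iteration count. We keep the Newton step (3). When it does not solve (2), we search along a polygonal path supplied by Gaussian elimination on $V_k$. The resulting method stops within $8n-10$ iterations, and in the situation of [13] it takes the ordinary Newton step (Theorem 3.3). The linear order is sharp (Theorem 4.1). Throughout, arithmetic is exact and cost means the number of arithmetic operations and comparisons.

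The method draws on earlier ideas. Stopping a Newton step at the boundary of a piece goes back to Katzenelson [9], and path searches for nonsmooth Newton methods to Ralph [16]. Monotone movement of the variables underlies the algorithms of Chandrasekaran [3] and Tamir [19] for Z-matrices and Z-functions, and Cryer [4] uses sweeps for tridiagonal complementarity problems. For (2), monotonicity of the variables is not enough, because the pieces also depend on combinations of neighbouring variables. The main point below is that the elimination path controls these combinations too.

Section 2 describes the method and Section 3 proves its finite termination. Section 4 contains the lower bound and the $O(n\log n)$ direct method. Smoothing is treated in Section 5, and Section 6 concludes.

## 2 The Newton method with a path search

We begin with the pieces of $F$. Let $\sigma(t)=\min\{2t,t/2\}$ and
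$$g_i(p)=\sigma(p_i)+p_{i-1},\qquad f_i(p)=\sigma(p_{i-1})+p_i,\qquad i=1,\dots,n.$$
Both $f_i$ and $g_i$ have the sign of $\min\{2p_i+p_{i-1},\,p_i+2p_{i-1}\}$. Thus (4) says that $g_i(p^*)<0$ for all $i$. Differentiating the four branches of $q$ gives
$$F_i(p)=h_i\min\{g_i(p),0\}+h_{i+1}\min\{f_{i+1}(p),0\}.\tag{5}$$

Call $p_1,\dots,p_N,g_1,\dots,g_n$ the *switching functions*, and let $\bar p$ be a point at which none of them vanishes. The *piece* $U$ of $\bar p$ consists of the points at which each switching function is zero or has the same sign as at $\bar p$. Put
$$c_i=\begin{cases}2,&\bar p_i<0,\\ 1/2,&\bar p_i>0,\end{cases}\qquad a_i=\begin{cases}h_i,&g_i(\bar p)<0,\\ 0,&g_i(\bar p)>0.\end{cases}$$
On the orthant of $\bar p$ the switching functions are linear forms, with $g_i=c_ip_i+p_{i-1}$ for $i\le N$ and $g_n=p_N$. So $U$ is a polyhedral cone with nonempty interior. By (5), $F(p)=Vp$ on $U$, where $V$ is the symmetric tridiagonal matrix with
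$$V_{ii}=c_i(a_i+a_{i+1}),\qquad V_{i-1,i}=a_i .$$
The set $\partial_BF(p)$ consists of the matrices of the pieces containing $p$. If $a_i>0$, then $\bar p_{i-1}$ and $\bar p_i$ are not both positive. Hence
$$a_i>0\ \Longrightarrow\ c_{i-1}c_i\ge1,\qquad 2\le i\le N.\tag{6}$$

The method makes two *sweeps* through the indices $j=1,\dots,N$. A *position* is a sweep together with an index $j$, and the $2N$ positions are visited in order. Put $\epsilon_i=(-1)^i$ in the first sweep and $\epsilon_i=-(-1)^i$ in the second. The signed residuals are
$$r_i(p)=-\epsilon_i\,(F_i(p)+d_i).$$
At a position with index $j$, each switching function is assigned a *trend*:

- the trend of $p_i$ is $\epsilon_i$;
- the trend of $g_i$ is $\epsilon_i$ if $i\le j$, and $-\epsilon_i$ if $i>j$.

The *label* of a switching function at $p$ is its sign if its value is nonzero, and its trend otherwise. The labels determine our choice from $\partial_BF(p)$.

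**Lemma 2.1** *For every $p$ and every position, the labels are the signs that define a piece containing $p$.*

*Proof.* Let $z_i=\epsilon_i3^{-|i-j|}$ for $1\le i\le N$, let $z_0=z_n=0$, and let $\eta>0$. The slopes of $\sigma$ lie in $[1/2,2]$, so
$$\eta\left(\tfrac12|z_i|-|z_{i-1}|\right)\le\epsilon_i\big(g_i(p+\eta z)-g_i(p)\big)\le\eta\,(2|z_i|-|z_{i-1}|).$$
The left side is positive for $i\le j$, and the right side is negative for $i>j$. For small $\eta$, the signs of the switching functions at $p+\eta z$ are therefore the labels at $p$. The piece of $p+\eta z$ contains $p$. □

Next we define the search directions. Fix a piece $U$, a position with index $j$, and a set $H\subseteq\{1,\dots,j-1\}$ of variables to be held fixed. Starting from $\mu_1=0$, compute $\delta_i$ for $i\le j$ and $\mu_{i+1}$ for $i<j$ by
$$\delta_i=a_i(c_i-\mu_i)+a_{i+1}c_i,\qquad \mu_{i+1}=\begin{cases}a_{i+1}/\delta_i,& a_{i+1}>0\text{ and } i\notin H,\\ 0,&\text{otherwise.}\end{cases}\tag{7}$$
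Define $w\in\mathbb R^N$ by
$$w_i=0\ \ (i>j),\qquad w_j=\epsilon_j,\qquad w_{i-1}=-\mu_iw_i\ \ (2\le i\le j).\tag{8}$$

**Lemma 2.2** *The recursion (7) is well defined, even if $V$ is singular, and the following hold.*

*(i) For $i\le j$ we have $0\le\mu_i\le c_i$ and $\delta_i\ge a_{i+1}c_i$. If $H=\emptyset$ and $V$ is nonsingular, then $\delta_j>0$.*

*(ii) We have $\epsilon_j(Vw)_j=\delta_j$ and, if $j<N$, $\epsilon_{j+1}(Vw)_{j+1}=-a_{j+1}$. For $i\in H$ we have $w_i=0$ and $\epsilon_i(Vw)_i\le0$. All other components of $Vw$ vanish.*

*(iii) The derivative along $w$ of each switching function, regarded as a linear form on $U$, is zero or has the sign of its trend.*

*Proof.* (i) If $0\le\mu_i\le c_i$, then $\delta_i\ge a_{i+1}c_i$. So no division by zero occurs, and either $\mu_{i+1}=0$ or, by (6), $0<\mu_{i+1}\le1/c_i\le c_{i+1}$. The inequalities follow by induction.

For $H=\emptyset$, continuing (7) up to $N$ gives $V=C\operatorname{diag}(\delta_i)C^T$, where $C$ is unit lower bidiagonal with $C_{i,i-1}=\mu_i$. Hence $\det V=\delta_1\cdots\delta_N$, which proves the last assertion of (i).

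(ii) Put $\omega_i=\epsilon_iw_i$ and $\omega_0=\omega_n=0$. Then $\omega_j=1$ and $\omega_{i-1}=\mu_i\omega_i\ge0$ for $i\le j$. For $i\le j$,
$$\epsilon_i(Vw)_i=c_i(a_i+a_{i+1})\omega_i-a_i\omega_{i-1}-a_{i+1}\omega_{i+1}=\delta_i\omega_i-a_{i+1}\omega_{i+1}.$$
This equals $\delta_j$ for $i=j$ and $(\delta_i\mu_{i+1}-a_{i+1})\omega_{i+1}$ for $i<j$. The latter is zero if $i\notin H$. If $i\in H$, then $\mu_{i+1}=0$, so it is nonpositive and $w_i=0$. The rows $i>j$ are immediate.

(iii) The derivative of $\epsilon_ip_i$ is $\omega_i\ge0$. The derivative of $\epsilon_ig_i$ is $(c_i-\mu_i)\omega_i\ge0$ for $i\le j$. It is $-1$ for $i=j+1$ and $0$ for $i>j+1$. □

**Algorithm 2.3** Start at any $p\in\mathbb R^N$ and at the first position. An iteration consists of two steps.

**Step 1 (Newton step).** Let $U$ be the piece given by the current labels, and let $V\in\partial_BF(p)$ be its matrix. If $V$ is nonsingular and the Newton point $p-V^{-1}(F(p)+d)$ solves (2), return that point.

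**Step 2 (path search, with $U$ and $V$ fixed).**

(a) While $r_j(p)\le0$ at the current position, advance to the next position. If no position is left, return $p$.

(b) Let $H=\emptyset$ if $V$ is nonsingular, and $H=\{i<j: r_i(p)<0\}$ otherwise. With $w$ from (8), let $\bar t$ be the supremum of the $t\ge0$ for which
$$p+tw\in U,\qquad r_j(p+tw)\ge0,\qquad r_i(p+tw)\le0\ \ (i\in H).\tag{9}$$
If $\bar t=\infty$, stop and report that (1) is infeasible. Otherwise replace $p$ by $p+\bar tw$.

(c) If $V$ is nonsingular and $r_j(p)=0$, go to (a). Otherwise begin a new iteration at the current point and position.

We call a move in (b) a *leg*. The residuals are affine on $U$, so (9) describes a closed interval of values of $t$ that contains $0$. Legs of length zero are allowed.

## 3 Finite termination

The following example shows that the local character of [13, Theorem 3.3] cannot be removed for the undamped iteration, even when (4) holds. It also shows the effect of the path search.

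**Example 3.1** *Let $(x_i,y_i)=(i,i^2)$ for $i=0,1,2,3$.*

Here $d=(24,24)$, and the solution $p^*=(-24/5,-24/5)$ satisfies (4). At $p^0=(12,-72)$ the map $F$ is differentiable, and (3) gives
$$V_0=\begin{pmatrix}1/2&1\\1&4\end{pmatrix},\qquad p^1=-V_0^{-1}d=(-72,12).$$
By symmetry $p^2=p^0$. Thus (3) cycles, although both of its matrices are positive definite. Every starting point with $p_1>0$ and $p_1+2p_2<0$ leads into this cycle.

Algorithm 2.3 finds $r(p^0)=(-42,252)$. It moves along $w=(-2,1)$ until the piece ends at $(0,-66)$. There all labels are negative, and the next Newton point is $p^*$.

In the example, $p_1$ reaches zero while moving in the direction of its trend, so its label cannot change again in that sweep. The key lemma extends this observation to all switching functions.

**Lemma 3.2** *In every run of Algorithm 2.3 the following hold within each sweep, where $j$ denotes the current index.*

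*(i) We have $r_i\le0$ for all $i<j$. A residual $r_i$ with $i\le j$ that is zero remains zero. If all residuals are nonnegative at some moment, they remain nonnegative.*

*(ii) The vector of labels changes at most $3N-2$ times.*

*Proof.* (i) Every leg lies in $U$, so Lemma 2.2(ii) describes how the residuals change. Only $r_j$ can decrease, and it stays nonnegative by (9). A residual $r_i$ with $i<j$ changes only if $i\in H$. In that case it was negative, and it stays nonpositive by (9). Finally, the index $j$ is passed only when $r_j\le0$, and a leg with index $j$ is taken only when $r_j>0$. The three assertions follow.

(ii) By Lemma 2.2(iii), $\epsilon_ip_i$ never decreases during the sweep. The label of $p_i$ is $\epsilon_i$ exactly when $\epsilon_ip_i\ge0$, so it changes at most once. The labels of $g_1=\sigma(p_1)$ and $g_n=p_N$ always equal those of $p_1$ and $p_N$.

Now let $2\le i\le N$. While $j<i$, the value $\epsilon_ig_i$ never increases, and the label of $g_i$ is $\epsilon_i$ exactly when $\epsilon_ig_i>0$. In this period the label can change only from $\epsilon_i$ to $-\epsilon_i$.

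Once $j\ge i$, the value $\epsilon_ig_i$ never decreases, and the label is $\epsilon_i$ exactly when $\epsilon_ig_i\ge0$. So at the passage to $j=i$, and afterwards, the label can change only from $-\epsilon_i$ to $\epsilon_i$. It therefore changes at most twice. The total is at most $N+2(N-1)$. □

**Theorem 3.3** *Let the data and the starting point be arbitrary.*

*(i) Algorithm 2.3 stops after at most $8n-10$ iterations. If (1) is feasible, it returns a solution of (2). Otherwise it reports infeasibility, and $L\to-\infty$ along its last ray $p+tw$.*

*(ii) Each iteration can be carried out in $O(n)$ operations.*

*(iii) Let $p^*$ solve (2), and let all elements of $\partial_BF(p^*)$ be nonsingular, as is the case under (4). From every starting point sufficiently close to $p^*$, the algorithm takes one ordinary Newton step (3) and returns $p^*$.*

*Proof.* (i) We first count the iterations. Each iteration is finite, because every return from (c) to (a) advances the position. Set aside the last iteration, if there is one, and the iteration in which the sweep changes. Any other iteration lies within one sweep and ends with a leg of finite length. At the endpoint of that leg there are two cases.

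*Case 1: $r_i=0$ for some $i\in H\cup\{j\}$.* This residual was nonzero before the leg. By Lemma 3.2(i) it remains zero for the rest of the sweep. So this case occurs at most $N$ times per sweep.

*Case 2: all residual inequalities in (9) are strict.* Since $\bar t$ is maximal, any further movement along $w$ leaves $U$. Hence some switching function vanishes at the endpoint and has a derivative along $w$ of sign opposite to the sign prescribed by $U$. By Lemma 2.2(iii), the sign of this derivative is the trend, which is now the label. So the labels at the end of the iteration differ from those at its beginning. By Lemma 3.2(ii), this case occurs at most $3N-2$ times per sweep.

The number of iterations is therefore at most $2(4N-2)+2=8n-10$.

We now check the output. A point returned in Step 1 solves (2). Suppose that the algorithm returns in Step 2(a). By Lemma 3.2(i), $r\le0$ at the end of each sweep. The signs $\epsilon_i$ are reversed between the sweeps, so $r\ge0$ at the start of the second sweep, and hence throughout it. Thus $r=0$ at the end.

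Suppose finally that $\bar t=\infty$. Since $r_j(p+tw)=r_j(p)-t\delta_j$, we have $\delta_j=0$. By Lemma 2.2(i) and the choice of $H$, the matrix $V$ is singular. So for each $i<j$, either $i\in H$ and $w_i=0$, or $r_i$ vanishes on the whole ray. Consequently
$$\frac{d}{dt}L(p+tw)=-\sum_{i\le j}\epsilon_iw_i\,r_i(p+tw)=-r_j(p)<0\qquad(t\ge0).$$
Hence $L\to-\infty$ along the ray, and (1) is infeasible. Conversely, a returned solution of (2) shows that (1) is feasible. This proves (i).

(ii) By the factorization in Lemma 2.2, Step 1 costs $O(n)$, including the test for singularity. If $V$ is singular, Step 2 has at most one leg and also costs $O(n)$.

Let $V$ be nonsingular. Then all legs use the same numbers $\mu_i,\delta_i$. Consider the part of Step 2 lying in one sweep, and let $p$ be its initial point. Write $w^j$ for the direction with index $j$ and $t_j$ for the length of its leg, with $t_j=0$ if there is no such leg. Just before leg $j$:

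- coordinate $j-1$ equals $p_{j-1}+\epsilon_{j-1}t_{j-1}$, where $t_0=0$;
- the coordinates $j,\dots,N$ are unchanged;
- the $j$-th residual equals $r_j(p)+a_jt_{j-1}$.

Let $\rho_j\in[0,\infty]$ be the longest step along $w^j$ allowed at that moment by the linear inequalities of $U$ for $p_1,\dots,p_j,g_1,\dots,g_j$. We have $w^j=\epsilon_je_j+\mu_jw^{j-1}$, where $e_j$ is the $j$-th unit vector. So the inequalities with indices below $j$ allow the step $(\rho_{j-1}-t_{j-1})/\mu_j$, read as $\infty$ if $\mu_j=0$.

The only other inequalities of $U$ affected by this leg are those for $p_j$, $g_j$ and $g_{j+1}$. They involve only the coordinates $j-1,j,j+1$. Thus $\rho_j$ and $t_j$ are found in $O(1)$ operations for each $j=1,2,\dots$, without forming the intermediate points. The total displacement $\sum_jt_jw^j$ has components $\epsilon_i\xi_i$, where $\xi_i=t_i+\mu_{i+1}\xi_{i+1}$ and $\xi_N=t_N$. One backward pass computes it.

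(iii) There are finitely many pieces, and they are closed. So if $p$ is close enough to $p^*$, every piece containing $p$ contains $p^*$. Then $V$ is nonsingular and $Vp^*=-d$, so the Newton point is $p^*$. □

**Remarks** (i) For nonsingular $V$, the search path leads to the Newton point. Indeed, replace $F$ by the linear map $V$ and drop the restriction to $U$ in (9). The proof of Lemma 3.2(i) still applies, so Step 2 ends at the solution of $Vp+d=0$. The algorithm follows this polygonal path for as long as it stays in $U$.

(ii) The theorem covers singular Newton matrices, unbounded dual solution sets and ties among the switching functions. No regularization parameter or perturbation of the data is used.

(iii) Since the starting point is arbitrary, one may first try up to $K$ steps of (3), stopping early at a singular matrix, and then switch to Algorithm 2.3. This retains the short runs reported for (3) in [2,13] and guarantees termination within $K+8n-10$ iterations.

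## 4 Worst-case complexity

The experiments cited in [13] suggest that a few Newton steps suffice, for a total cost of $O(n)$. We show that this fails in the worst case, even on a uniform grid and under (4). Consider any iteration
$$p^{k+1}=p^k-D_kV_k^{-1}(F(p^k)+d),\qquad V_k\in\partial_BF(p^k),\tag{10}$$
where $D_k$ is diagonal with entries in $[0,1]$. This includes (3) and its versions with backtracking line search.

The *natural starting point* is $p^0=-V^{-1}d$, where $V$ has $c_i=2$ and $a_i=h_i$ for all $i$. Equivalently, $p_i^0=-2s_0''(x_i)$ for the natural cubic interpolating spline $s_0$. The example below imitates the slow movement of active sets that is familiar from obstacle problems; compare [12].

**Theorem 4.1** *For every even $n\ge8$ there are strictly convex data on a uniform grid for which (2) has a unique solution, this solution satisfies (4), and every iteration (10) needs at least $n/2-3$ steps from the natural starting point. The same lower bound holds for Algorithm 2.3.*

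*Proof.* Let $n=2M+2$ and $h_i=1$. Put $z_0^*=0$ and $z_j^*=2^{-j}-2^{-M-1}$ for $1\le j\le M+1$. For $1\le j\le M$ let $\varphi_j=2z_j^*-z_{j-1}^*-z_{j+1}^*$. Then $\varphi_1<3/4$ and $\varphi_j=-2^{-j-1}$ for $j\ge2$. Choose the data so that $d_i=8$ for odd $i$ and $d_{2j}=4-\varphi_j/4$. All $d_i$ are positive.

Let $Q$ be the box defined by $p_i\le-1$ for odd $i$ and $|p_i|\le1$ for even $i$. On $Q$ all $g_i$ are negative. So a piece meeting $Q$ has $a_i=1$ for all $i$ and $c_i=2$ for odd $i$. With $z_j=p_{2j}$ and $z_0=z_{M+1}=0$, its Newton equation $Vp=-d$ is equivalent to
$$p_{2j-1}=-2-\tfrac14(z_{j-1}+z_j)\quad(1\le j\le M+1),\tag{11}$$
$$\gamma_jz_j-z_{j-1}-z_{j+1}=\varphi_j\quad(1\le j\le M),\tag{12}$$
where $\gamma_j=8c_{2j}-2\in\{2,14\}$.

The matrix $A$ of (12) is a nonsingular M-matrix, so $A^{-1}\ge0$. We have
$$0\le(A(z^*-z))_j=(\gamma_j-2)z_j^*\le\tfrac12(A\mathbf 1)_j,$$
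and therefore $z^*_j-\frac12\le z_j\le z_j^*$. By (11) the Newton point lies in $Q$. This applies to $p^0$, for which all $\gamma_j=14$. By induction, all iterates (10) are defined and lie in $Q$.

If all $\gamma_j=2$, then $z=z^*$, whose entries $z_1^*,\dots,z_M^*$ are positive. The corresponding point $p^*\in Q$ lies in the interior of its piece, solves (2) and satisfies (4). It is the only solution, because $L$ is convex and has a nonsingular Hessian there.

Now let $1\le k\le M-2$, and suppose that $\gamma_j=14$ for all $j>k$. We claim that the solution of (12) has $z_j<0$ for $k+2\le j\le M$. Let $\zeta=\max_{k<j\le M}z_j$. If $\zeta>0$, a row at which the maximum is attained gives $14\zeta\le\max\{z_k,\zeta\}+\zeta$, so $\zeta\le z_k/13$. Since $z_k\le z_k^*$, we have $z_{k+1}\le2^{-k}/13$ in either case. Thus
$$\varphi_{k+2}+z_{k+1}\le 2^{-k}\left(-\tfrac18+\tfrac1{13}\right)<0 .$$
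The rows $k+2,\dots,M$ therefore form an M-matrix system for $z_{k+2},\dots,z_M$ with a negative right-hand side. The claim follows.

The claim with $k=1$ gives $p^0_{2j}<0$ for $2<j\le M$. Each coordinate of $p^{k+1}$ lies between the corresponding coordinates of $p^k$ and its Newton point. By induction, $p^k_{2j}<0$ for $k+2<j\le M$. Since $p^*_{2M}>0$, at least $M-2=n/2-3$ steps are needed.

It remains to treat Algorithm 2.3. The odd components of $F(p^0)+d$ vanish, and the even ones equal $2(\sigma(p_i^0)-2p_i^0)\le0$. Hence $r\ge0$ throughout the first sweep, and no leg is taken in the second. The path of Remark (i) in Section 3 then also reaches the Newton point within the first sweep, so it is monotone in each coordinate. Every iteration is therefore of the form (10). □

Theorem 3.3 bounds the total cost of Algorithm 2.3 by $O(n^2)$. A lower cost is obtained by carrying out the elimination for all pieces at once. We use dynamic programming with the *affine composition tree* of Agarwal, Phillips and Sadri [1, Section 3], who introduced it for Lipschitz isotonic regression. This balanced search tree stores the $O(n)$ vertices of a planar polygonal chain in order. It takes $O(\log n)$ operations to perform a binary search, to insert or delete a vertex, or to apply an invertible affine map to a range of consecutive vertices.

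**Theorem 4.2** *For arbitrary data, $O(n\log n)$ operations suffice to solve (1) and (2), or to find that (1) is infeasible.*

*Proof.* Treat $p_n$ as a free variable for the moment. Unless infeasibility is detected, we construct continuous nondecreasing piecewise linear functions $b_1,\dots,b_n$ on $\mathbb R$ with the following property. For every $t$ there are $p_1,\dots,p_j$ that satisfy the first $j-1$ equations of (2) and
$$p_j=t,\qquad h_j\min\{g_j(p),0\}=b_j(t).\tag{13}$$
Start with $b_1(t)=h_1\min\{2t,0\}$. Given $b_j$ with $j\le N$, put
$$h=h_{j+1},\qquad \alpha(t)=-d_j-b_j(t),\qquad J=\{t:\alpha(t)\le0\}.$$

Suppose that (2) has a solution $p^*$. Both $(p_1^*,\dots,p_j^*)$ and the vector in (13) for $t=p_j^*$ minimize the convex $C^1$ function
$$\sum_{i\le j}h_iq(p_i,p_{i-1})+\sum_{i<j}d_ip_i$$
subject to $p_j=p_j^*$. The tangent plane at one minimizer also supports the function at the other, so the two gradients agree. Hence $h_j\min\{g_j(p^*),0\}=b_j(p_j^*)$, and (5) gives $p_j^*\in J$. So if $J=\emptyset$, then (2) has no solution, and (1) is infeasible by Theorem 3.3.

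Otherwise $J=\mathbb R$, or $J=[\theta_j,\infty)$ with $\alpha(\theta_j)=0$. The function
$$\phi(t)=\alpha(t)/h-\sigma(t)$$
has slopes at most $-1/2$. It maps $J$ bijectively onto $\mathbb R$ or $(-\infty,-\sigma(\theta_j)]$, respectively. For $p_j=t\in J$ and $p_{j+1}=\phi(t)$ we have $f_{j+1}=\alpha(t)/h\le0$. So the $j$-th equation holds and $g_{j+1}\le0$. We accordingly define $b_{j+1}(\phi(t))=h(\sigma(\phi(t))+t)$. Explicitly,
$$
\big(\phi,\ b_{j+1}(\phi)\big)=\begin{cases}(\alpha/h-t/2,\ 2\alpha),& t\ge0,\\ (\alpha/h-2t,\ 2\alpha-3ht),& t\le0,\ \phi\le0,\\ (\alpha/h-2t,\ \alpha/2),& t\le0,\ \phi\ge0.\end{cases}\tag{14}
$$
If $J\ne\mathbb R$ and $p_{j+1}\ge-\sigma(\theta_j)$, then $p_j=\theta_j$ satisfies the $j$-th equation with $f_{j+1}\ge0$, and we set $b_{j+1}(p_{j+1})=0$. The two definitions agree at their common endpoint, where $f_{j+1}=g_{j+1}=0$. Both coordinates in (14) are nonincreasing in $t$. Thus $b_{j+1}$ is continuous and nondecreasing, and it has property (13).

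Store the vertices of the graph of $b_j$ in the tree, and its two end rays separately. Since $b_j$ and $\phi$ are monotone, binary search locates $\theta_j$ and the points with $t=0$ and $\phi=0$. Insert those that lie over $J$ as vertices, and delete the vertices to the left of $\theta_j$. On each of the at most three remaining arcs, (14) is an invertible affine map of $(t,b_j(t))$. Apply these maps, and append the horizontal ray if $J\ne\mathbb R$. The order of the whole chain is reversed, which is recorded by one flag. Each stage inserts at most three vertices, and each vertex is deleted at most once. The total cost is $O(n\log n)$.

Finally, put $p_n=0$, evaluate $b_n(0)$, and proceed for $j=N,\dots,1$. If $\theta_j$ exists and $p_{j+1}\ge-\sigma(\theta_j)$, set $p_j=\theta_j$. Otherwise set
$$p_j=b_{j+1}(p_{j+1})/h_{j+1}-\sigma(p_{j+1}).$$
In both cases the value needed next is $b_j(p_j)=-d_j-h_{j+1}\min\{f_{j+1}(p),0\}$. This pass costs $O(n)$, and by construction the resulting $p$ solves (2). □

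## 5 Convex smoothing

In convex smoothing, the interpolation conditions are replaced by a weighted least squares term. The dual program of Schmidt [17], in the form [13, (49)], is to minimize
$$\psi(x)=\ell(x)+K(x)+\sum_{i=1}^n\alpha_i\,q(v_{i-1},v_i),\qquad x=(u,v)\in\mathbb R^N\times\mathbb R^N.$$
Here $u_0=u_n=v_0=v_n=0$, the function $\ell$ is linear, and
$$K(x)=\sum_{i=1}^n\left[\beta_i\Big(u_{i-1}-\frac{v_{i-1}-v_i}{h_i}\Big)^2+\beta_i'\Big(u_i-\frac{v_{i-1}-v_i}{h_i}\Big)^2\right].$$
The positive constants $\alpha_i,\beta_i,\beta_i'$ depend only on the grid and the weights. The ordinates $y_i$ enter only through $\ell$.

Local finite termination is proved in [13, Theorem 4.1] assuming that the $v$-part of the solution satisfies (4). That assumption is not needed, because $K$ alone is positive definite. Indeed, $K(x)=0$ forces $u_{i-1}=u_i=(v_{i-1}-v_i)/h_i$ for all $i$, and then $u_0=v_0=0$ gives $x=0$.

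Hence $\psi$ has a unique minimizer $x^*=(u^*,v^*)$. Put
$$\alpha=\max_i\alpha_i,\qquad \lambda=\lambda_{\min}(\nabla^2K),\qquad\Lambda=\lambda_{\max}(\nabla^2K)+6\alpha,\qquad\kappa=\Lambda/\lambda.$$
For strongly convex piecewise quadratic functions, finite termination with exact line search is known [18]. To count the steps we use linear convergence to rule out wrong choices permanently, as in Ye's analysis of policy iteration [20].

**Theorem 5.1** *Let the data and the positive weights be arbitrary. The Newton method for $\psi$ is defined at every point, and it reaches $x^*$ in one step from all points sufficiently close to $x^*$. With exact line search, it reaches $x^*$ from any starting point within $3n(T+1)+1$ steps, where $T=\lceil\kappa^2\ln(n\kappa^3)\rceil$.*

*Proof.* A Newton step at $x^k$ selects, for each $i$, one of the four closed sectors in the definition of $q$ that contains $(v^k_{i-1},v^k_i)$. Call it $S_i$. Replacing each term $q$ by the quadratic $q_{S_i}$ of its sector gives a quadratic function $\psi_k$, whose minimizer is the Newton point $\hat x^k$.

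The Hessians of the four quadratics have eigenvalues in $[0,3]$, and each $v_i$ occurs in two terms. Hence every Newton matrix $V_k=\nabla^2\psi_k$ has its eigenvalues in $[\lambda,\Lambda]$. Likewise, $\psi$ is $\lambda$-strongly convex with $\Lambda$-Lipschitz gradient. Put
$$E_k=\max_i\operatorname{dist}\big((v^*_{i-1},v^*_i),S_i\big)\le\|x^k-x^*\|.$$
For each $i$ at least one of the four sectors is at distance zero, so $E_k$ can take at most $3n$ positive values.

For any sector $S$, the map $\nabla q-\nabla q_S$ is $3$-Lipschitz and vanishes on $S$. Since $\nabla\psi(x^*)=0$, it follows that $\|\nabla\psi_k(x^*)\|\le3\alpha\sqrt{2n}\,E_k$. Therefore
$$\|\hat x^k-x^*\|\le\kappa\sqrt n\,E_k.\tag{15}$$
If $x^k$ is close enough to $x^*$, then $E_k=0$. This proves the local assertion.

With exact line search, comparison with the step length $1/\kappa$ shows that $\psi$ decreases by at least $\|\nabla\psi(x^k)\|^2/(2\kappa\Lambda)$. By strong convexity,
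$$\psi(x^{k+1})-\psi(x^*)\le(1-\kappa^{-2})\big(\psi(x^k)-\psi(x^*)\big).$$
Comparison with the step length $1$, together with (15), gives
$$\psi(x^{k+1})-\psi(x^*)\le\tfrac12\Lambda\kappa^2nE_k^2 .$$
So if $E_k>0$, then
$$E_{k+T+1}^2\le\|x^{k+T+1}-x^*\|^2\le n\kappa^3(1-\kappa^{-2})^TE_k^2<E_k^2 .$$
Since there are at most $3n$ positive values, $E_k=0$ for some $k\le3n(T+1)$. By (15), $x^{k+1}=x^*$. □

**Remark** The bound is independent of the ordinates and the starting point, but it depends on the grid and the weights through $\kappa$. The argument of Section 3 does not apply here, because the Newton matrices are not tridiagonal.

## 6 Conclusions

With a search along the path of Gaussian elimination, the dual Newton method for convex best $C^1$ interpolation terminates within $8n-10$ iterations for all data and all starting points. For the safeguarded method, this answers the question in [13] about termination beyond condition (4). The undamped method can cycle, and no choice of step lengths in $[0,1]$ gives a sublinear worst-case count.

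Two questions remain open here. One is whether the $O(n\log n)$ cost of the direct method can be reduced to $O(n)$. The other is whether a Newton method for convex smoothing has a linear iteration bound that is independent of the grid and the weights.
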